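# Correlated Random Coefficient Models with an Unobserved Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear model whose random intercept and random slope are both correlated with a bounded regressor. An instrument exists, but it is not observed and its distribution is unknown. Under a regularity condition on that distribution, we show that one cross section identifies the average partial effect and the average effects on the treated whenever the instrument accounts for more than three quarters of the range of the regressor. This fraction cannot be lowered. It falls to one half when only the intercept is endogenous. We characterize the average partial effect through a function of the regressor whose validity as an instrument follows from observable moment equations. The resulting estimator is root-$n$ consistent and has an asymptotically normal $t$-statistic.

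## 1. Introduction

When individuals respond differently to a treatment, and partly choose how much of it to receive, the dose is informative about the response. The simplest model with this feature is

$$Y=A+BX, \tag{1}$$

where the intercept $A$ and the slope $B$ are random and may depend on the scalar regressor $X$. The main object of interest is the Average Partial Effect (APE), $\beta=E[B]$. One may also want $E[B\mid X=x]$, the average effect among those who receive dose $x$.

The usual remedy is a first stage such as

$$X=Z+V, \tag{2}$$

where the instrument $Z$ is exogenous and $V$ carries all the dependence with the coefficients. When $Z$ is observed, one can regress $Y$ on $X$ given $V$ and average the slopes (see Wooldridge, 1997; Heckman and Vytlacil, 1998; Florens et al., 2008; Masten and Torgovitsky, 2016, for this and related strategies).

Centorrino, Ullah and Xue (2019) ask what can be done without instruments. They identify the APE when $E[A\mid X]$ is constant, and show that identification is lost once the intercept is correlated with the regressor. Their third simulation design generates $X$ as in (2), with a truncated normal instrument that their estimator then ignores. This suggests a further question. *If an instrument exists but was never recorded, does its existence identify the APE when both coefficients are endogenous? How strong must it be?* The situation arises, for instance, when the dose received is the dose requested plus an unrecorded supply shock.

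We measure strength by the share of the range of $X$ that is due to $Z$, and obtain three results.

First, suppose this share exceeds $3/4$ and the law of $Z$ satisfies a regularity condition, which every truncated normal does. Then $E[A\mid X]$ and $E[B\mid X]$ are identified. The laws of $Z$ and $V$ are unknown, and the dependence among $A$, $B$ and $V$ is unrestricted.

Second, the threshold is sharp. We construct two regular models with share exactly $3/4$ that generate the same distribution of $(Y,X)$ and have different APEs. If the slope is mean independent of $V$, the sharp threshold is $1/2$.

Third, above $3/4$ the APE can be estimated at the parametric rate by solving two ridge problems. No smoothness of $E[A\mid V]$ or $E[B\mid V]$ is needed.

The closest earlier results assume a constant slope. Ebbes et al. (2005) posit a discrete latent instrument and normal errors. Lewbel, Schennach and Zhang (2024), in the tradition of Reiersøl (1950), assume that the errors are linear in mutually independent latent variables, and exploit non-normality. These papers need no range condition, but they restrict the form of the endogeneity, which we leave free. Dong et al. (2026) construct instruments as functions of the regressors that are orthogonal to a space containing the conditional mean of the error. Other approaches require an observed exogenous covariate (Lewbel, 2012; D'Haultfœuille, Hoderlein and Sasaki, 2024) or panel data (Graham and Powell, 2012; Botosaru and Powell, 2026). We know of no earlier result that identifies the APE in (1) from $(Y,X)$ alone, with unknown first-stage distributions and unrestricted dependence between $(A,B)$ and $V$.

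We borrow several ideas. Balancing a latent confounder through exogenous noise of *known* distribution appears in Eckles et al. (2020), and is related to the functional differencing of Bonhomme (2012). Our treatment of the unknown distribution is modeled on the error-locator device of Welch and Berlekamp (1986) in coding theory. The estimator follows work on functionals of non-unique solutions to inverse problems (Santos, 2011; Bennett et al., 2023), with sample splitting as in Chernozhukov et al. (2018).

Section 2 treats identification and Section 3 estimation. Section 4 concludes. Proofs are collected in the Appendix.

### Notations

The *range* of a bounded random variable is the length of the smallest interval containing its support. We write $R$ for the range of $X$ and $L$ for that of $Z$. Ranges of independent variables add. For a bounded variable $U$ and $s\in\mathbb C$, we let $M_U(s)=E[e^{sU}]$. The *transform* of a compactly supported signed measure $\mu$ is $\int e^{st}\mu(dt)$. Convolution is denoted by $*$, and $H^k$ is the Sobolev space of functions with $k$ square integrable derivatives.

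## 2. Identification

A *structure* is a joint law of $(A,B,Z,V)$. It generates a law of $(Y,X)$ through (1) and (2). Some bound on $V$ is unavoidable: with $Z=0$, $V=X$ and $A=Y-BX$, any constant $B$ fits any data. We therefore impose the following.

**Assumption 2.1.** For a given number $\ell>0$:

(i) $X$ is bounded, and $Z$ and $V$ are independent.

(ii) $A$ and $B$ are integrable, $E[A\mid Z,V]=E[A\mid V]$ and $E[B\mid Z,V]=E[B\mid V]$.

(iii) The range of $V$ is at most $\ell$.

Apart from boundedness, parts (i) and (ii) are the conditions one would use with an observed instrument. Part (i) already implies that $Z$ and $V$ are bounded, and part (iii) says how much of the range of $X$ may be endogenous. Moving a constant from $V$ to $Z$, we normalize $|V|\le\ell/2$ whenever convenient.

**Assumption 2.2.** $L>0$. Let $z_0$ be the midpoint of the smallest interval containing the support of $Z$, and $M=M_{Z-z_0}$. There are $c>0$ and $m\ge0$ such that, for all $s\in\mathbb C$ of sufficiently large modulus,

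$$|M(s)|+|M'(s)|\ \ge\ c\,|s|^{-m}e^{L|\operatorname{Re}s|/2}.$$

This is a quantitative way of saying that the large zeros of $M$ are simple. Conditions of this type are classical in interpolation theory (Berenstein and Taylor, 1979). It holds whenever $Z$ has an absolutely continuous density on a compact interval, with positive values at both endpoints (Lemma A.1). It places no restriction on $V$.

We call a bounded measurable function $w$ an *invariant instrument* if, for some number $\theta$,

$$E[w(X+v)]=0,\quad E[Xw(X+v)]=1,\quad E[Yw(X+v)]=\theta\qquad\text{for all }|v|\le\ell. \tag{3}$$

In words, all the shifted variables $w(X+v)$ are centered and give the same first stage and the same reduced form. These equations involve only observables.

**Proposition 2.1.** *Under Assumption 2.1, every invariant instrument has $\theta=\beta$.*

Our main identification result shows that such a function exists.

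**Proposition 2.2.** *Let Assumptions 2.1 and 2.2 hold with $\ell<R/4$.*

*(i) There is an infinitely differentiable, compactly supported invariant instrument.*

*(ii) Every structure that satisfies Assumption 2.1 and generates the same law of $(Y,X)$ has the same $E[A\mid X]$ and $E[B\mid X]$, and hence the same APE.*

The competing structure in part (ii) need not satisfy Assumption 2.2. Since $E[A\mid X]$ is identified, the exogeneity of the intercept maintained by Centorrino, Ullah and Xue (2019) becomes a refutable restriction.

**Example 1 (Uniform instrument).** Let $Z$ be uniform on $[-L/2,L/2]$. For $|x|<(L-\ell)/2$, the density of $X$ is $1/L$ and the law of $V$ given $X=x$ is its marginal law. Hence $E[Y\mid X=x]=E[A]+\beta x$ on this window. Any bounded $w$ supported in $|x|\le(L-3\ell)/2$, with $\int w=0$ and $\int xw(x)dx=L$, satisfies (3). There is room for such a function exactly when $L>3\ell$. For a general instrument there is no window on which $X$ is exogenous, but Proposition 2.2 shows that the same threshold applies.

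Neither the range condition nor the regularity condition can be removed.

**Proposition 2.3.** *In each of the following cases there are two structures that generate the same law of $(Y,X)$ and have different APEs.*

*(i) Both satisfy Assumptions 2.1 and 2.2, with $\ell=R/4$.*

*(ii) Both satisfy Assumption 2.1, with $\ell/R$ as small as desired.*

*In all these structures $Z$ is independent of $(A,B,V)$, the coefficients are bounded, and $X$ has a density whose support is an interval.*

Since $\ell$ is only an upper bound, part (i) covers every $\ell\ge R/4$. The next result isolates the cost of allowing the slope to be endogenous.

**Proposition 2.4.** *Consider the structures that satisfy Assumptions 2.1 and 2.2 and have $E[B\mid V]$ constant. If $\ell<R/2$, any two of them that generate the same law of $(Y,X)$ have the same APE. This fails for $\ell=R/2$.*

## 3. Estimation

We observe $2n$ independent draws $(Y_i,X_i)$ and take $\ell$ as given. Equations (3) are linear in $w$, so the laws of $Z$ and $V$ need not be estimated.

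### 3.1. A penalized estimator

Let $\mathcal H=H^2(\mathbb R)$ and $\mathcal G=H^1([-\ell,\ell])^3$. Define $h_i\in\mathcal H$ and $K_i:\mathcal H\to\mathcal G$ by $\langle h_i,w\rangle=Y_iw(X_i)$ and

$$(K_iw)(v)=\Big(w(X_i+v),\ \ X_iw(X_i+v),\ \ Y_i\{w(X_i+v)-w(X_i)\}\Big).$$

Let $K=E[K_i]$ and $h=E[h_i]$, and let $\iota\in\mathcal G$ be the constant function $(0,1,0)$. Then $w\in\mathcal H$ is an invariant instrument if and only if $Kw=\iota$.

Let $\hat K$ and $\hat h$ be the averages over $i\le n$, and compute

$$\hat w=\arg\min_{w\in\mathcal H}\ \|\hat Kw-\iota\|^2+n^{-1/2}\|w\|^2,\qquad
\hat\xi=\arg\min_{\xi\in\mathcal G}\ \|\hat K^*\xi-\hat h\|^2+n^{-1}\|\xi\|^2,$$

where $\hat K^*$ is the adjoint. The first problem estimates the instrument, and the second supplies a correction for its estimation error. For $i>n$, set

$$\psi_i=Y_i\hat w(X_i)+\langle\hat\xi,\ \iota-K_i\hat w\rangle .$$

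Our estimator $\hat\beta$ is the sample mean of these $n$ numbers, and $\hat\sigma^2$ is their sample variance.

### 3.2. Asymptotic properties

**Assumption 3.1.**

(i) $E[Y^4]<\infty$, and $\operatorname{Var}(Y\mid X)\ge\underline\sigma^2>0$.

(ii) $\mathcal H$ contains an invariant instrument.

Part (i) is a moment condition. By Proposition 2.2, part (ii) holds under Assumptions 2.1 and 2.2 whenever $\ell<R/4$. The invariant instrument need not be unique.

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, $\hat\sigma$ and $1/\hat\sigma$ are $O_P(1)$, and*

$$\frac{\sqrt n\,(\hat\beta-\beta)}{\hat\sigma}\ \overset{d}{\longrightarrow}\ \mathcal N(0,1).$$

In particular, $\hat\beta-\beta=O_P(n^{-1/2})$. The bounds that give this rate depend only on $\ell$, $\sup|X|$, $E[Y^2]$, $E|A|+E|B|$ and the norm of one invariant instrument. The rate is therefore uniform over structures for which these quantities are bounded. We make no claim of efficiency.

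### 3.3. Models with several regressors

Consider $Y=A_0+\sum_{j=1}^pB_jX_j$ with $X_j=Z_j+V_j$, bounded regressors and integrable coefficients. Suppose that $Z_1,\dots,Z_p$ are mutually independent, and jointly independent of the coefficients and of $(V_1,\dots,V_p)$. For a given $j$, put

$$A=A_0+\sum_{k\ne j}B_kX_k .$$

Then $Y=A+B_jX_j$, and $Z_j$ is independent of $(A,B_j,V_j)$. Because our intercept may be arbitrarily endogenous, the results above apply to each pair $(Y,X_j)$ that meets their range, regularity and moment conditions. No additivity of $E[B_j\mid X_1,\dots,X_p]$ is required.

## 4. Conclusions

An instrument that is never observed can identify the APE in a model where both intercept and slope are endogenous. For regular instruments, this is guaranteed exactly when the instrument accounts for more than three quarters of the range of the regressor, and standard root-$n$ inference is then available.

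The bound $\ell$ is a substantive assumption that must come from knowledge of how the treatment is assigned. Our results do not cover an unbounded $V$, such as the normal first-stage error in the simulation design that motivated the question. We have not studied the finite sample behavior of the estimator.

## References

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2023). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Berenstein, C. A. and Taylor, B. A. (1979). A new look at interpolation theory for entire functions of one variable. *Advances in Mathematics*, 33.

Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80.

Botosaru, I. and Powell, J. L. (2026). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.

Centorrino, S., Ullah, A., and Xue, J. (2019). Semiparametric estimation of correlated random coefficient models without instrumental variables. arXiv:1911.06857.

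Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21.

D'Haultfœuille, X., Hoderlein, S., and Sasaki, Y. (2024). Testing and relaxing the exclusion restriction in the control function approach. *Journal of Econometrics*, 240.

Dong, C., Gao, J., Linton, O., and Peng, B. (2026). Identification, estimation and inference based on constructed instruments. arXiv:2607.05699.

Ebbes, P., Wedel, M., Böckenholt, U., and Steerneman, T. (2005). Solving and testing for regressor-error (in)dependence when no instrumental variables are available. *Quantitative Marketing and Economics*, 3.

Eckles, D., Ignatiadis, N., Wager, S., and Wu, H. (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

Florens, J.-P., Heckman, J., Meghir, C., and Vytlacil, E. (2008). Identification of treatment effects using control functions in models with continuous, endogenous treatment and heterogeneous effects. *Econometrica*, 76.

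Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica*, 80.

Heckman, J. and Vytlacil, E. (1998). Instrumental variables methods for the correlated random coefficient model. *Journal of Human Resources*, 33.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics*, 30.

Lewbel, A., Schennach, S. M., and Zhang, L. (2024). Identification of a triangular two equation system without instruments. *Journal of Business & Economic Statistics*, 42.

Masten, M. A. and Torgovitsky, A. (2016). Identification of instrumental variable correlated random coefficients models. *Review of Economics and Statistics*, 98.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18.

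Santos, A. (2011). Instrumental variable methods for recovering continuous linear functionals. *Journal of Econometrics*, 161.

Welch, L. R. and Berlekamp, E. R. (1986). Error correction for algebraic block codes. U.S. Patent 4,633,470.

Wooldridge, J. M. (1997). On two stage least squares estimation of the average treatment effect in a random coefficient model. *Economics Letters*, 56.

## A. Appendix

### A.1. Proof of Proposition 2.1

Let $(A_1,B_1,V_1)$ be a copy of $(A,B,V)$ and $V_2$ a copy of $V$, independent of each other and of $(A,B,Z,V)$. Put

$$S=V_1+V_2,\qquad D=A_1+B_1(V_1-V_2).$$

We claim that, for every locally bounded measurable $w$, real or complex,

$$E[Yw(X+S)]=E[(D+B_1X)\,w(X+S)]. \tag{4}$$

Write $\bar a(V)=E[A\mid V]$, $\bar b(V)=E[B\mid V]$ and $W=w(Z+V+V_1+V_2)$. The variables $Z,V,V_1,V_2$ are independent, the last three have the same law, and $W$ is symmetric in them. Using Assumption 2.1(ii) and then interchanging $V$ and $V_1$,

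$$E[YW]=E\big[\{\bar a(V)+\bar b(V)(Z+V)\}W\big]=E\big[\{A_1+B_1(Z+V_1)\}W\big].$$

Interchanging $V$ and $V_2$ gives $E[B_1(V-V_2)W]=0$. Adding the two equations proves (4).

Now $|S|\le\ell$, and $(S,D,B_1)$ is independent of $(Y,X)$. If $w$ satisfies (3), conditioning on $(S,D,B_1)$ reduces (4) to $\theta=E[B_1]=\beta$. ∎

### A.2. Proof of Proposition 2.2

We have $L\ge R-\ell>3\ell$, so Lemma A.2 applies with $d=3\ell$.

(i) Take $w$ from Lemma A.2(i). For $|v|\le\ell$ we have $|V+v|\le d/2$. Hence

$$E[w(X+v)\mid V]=0,\qquad E[Xw(X+v)\mid V]=1.$$

It follows that $E[Yw(X+v)\mid V]=\bar b(V)$. Taking expectations gives (3).

(ii) Let $N(s)=E[Ye^{sX}]$ and $G(s)=E[Be^{sV}]$, and mark the competing structure with tildes. The true structure gives

$$M_X=M_ZM_V,\qquad N(s)=M_Z(s)E[(A+BV)e^{sV}]+M_Z'(s)G(s).$$

At a zero of $M_Z$, therefore,

$$M_X=0,\qquad M_X'=M_Z'M_V,\qquad N=M_Z'G. \tag{5}$$

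Identity (4) for the competing structure, with $w(x)=e^{sx}$, reads

$$NM_{\tilde V}^2=M_X\,E[\tilde De^{s\tilde S}]+M_X'\,\tilde G\,M_{\tilde V}.$$

Substituting (5), we find that the function

$$M_{\tilde V}\big(GM_{\tilde V}-\tilde GM_V\big)$$

vanishes at every simple zero of $M_Z$. By Assumption 2.2, all but finitely many zeros are simple. This function is the transform of a finite signed measure on $[-3\ell/2,3\ell/2]$, so it vanishes identically by Lemma A.2(ii).

Thus $G/M_V=\tilde G/M_{\tilde V}$ near $s=0$. Multiplying by $M_X$ gives $M_ZG=M_{\tilde Z}\tilde G$. The two sides are the transforms of the measure $E[B\mid X=x]P_X(dx)$ under the two structures, so the conditional means of the slope agree. Finally, $E[A\mid X]=E[Y\mid X]-XE[B\mid X]$. ∎

### A.3. Proof of Proposition 2.3

(i) Consider the densities

$$f(v)=c_1e^{v}\mathbf 1_{[0,1]}(v),\qquad \tilde f(v)=c_2e^{-v}\mathbf 1_{[0,1]}(v),\qquad q(x)=\sin^2(\pi x)\mathbf 1_{[0,2]}(x),$$

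where $c_1,c_2$ are normalizing constants. Let $V$ and $Z$ have densities $f$ and $q*\tilde f$. Let $\tilde V$ and $\tilde Z$ have densities $\tilde f$ and $q*f$. In both cases $X$ has density $q*f*\tilde f$, which is positive on $(0,4)$. Thus $R=4$ and $\ell=1$.

*Regularity.* The transform of $q$ is $2\pi^2(e^{2s}-1)/\{s(s^2+4\pi^2)\}$. For either instrument, therefore, $M=F/P$, where $P$ is a polynomial of degree four and

$$F(s)=e^{-3s/2}(e^{2s}-1)(e^{s\mp1}-1).$$

The function $F$ has period $4\pi i$ and only simple zeros. Moreover, $|F(s)|e^{-3|\operatorname{Re}s|/2}$ has positive limits as $\operatorname{Re}s\to\pm\infty$, uniformly in $\operatorname{Im}s$. Hence $|F|+|F'|\ge c\,e^{3|\operatorname{Re}s|/2}$ for some $c>0$. Since $F'=P'M+PM'$, Assumption 2.2 holds with $L=3$ and $m=4$.

*A convolution equation.* Let $\rho$ be Lipschitz on $\mathbb R$ and vanish outside $(0,1)\cup(1,2)$. We claim that there are bounded $g,\tilde g$ supported in $[0,1]$ with

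$$g*\tilde f-\tilde g*f=\rho. \tag{6}$$

For $x\in[0,1]$, solve the nonsingular linear system

$$\phi(x)-\tilde\phi(x)=\rho(x),\qquad e\,\tilde\phi(x)-e^{-1}\phi(x)=\rho(x+1).$$

The solutions are Lipschitz and vanish at $0$ and $1$. Extend them by zero, and set $g=(\phi'+\phi)/c_2$ and $\tilde g=(\tilde\phi'-\tilde\phi)/c_1$. In the sense of distributions,

$$\tilde f'+\tilde f=c_2(\delta_0-e^{-1}\delta_1),\qquad f'-f=c_1(\delta_0-e\,\delta_1).$$

Therefore $(g*\tilde f)(x)=\phi(x)-e^{-1}\phi(x-1)$ and $(\tilde g*f)(x)=\tilde\phi(x)-e\,\tilde\phi(x-1)$, which proves (6).

*The two structures.* Let $(g_A,\tilde g_A)$ solve (6) for $\rho(x)=-2xq(x)$, and let $(g_B,\tilde g_B)$ solve it for $\rho=q$. Since $f$ and $\tilde f$ are bounded below on $[0,1]$, Lemma A.3 applies to $(q*\tilde f,f,g_A,g_B)$ and to $(q*f,\tilde f,\tilde g_A,\tilde g_B)$ with a common $\varepsilon$. The corresponding functions $T$ satisfy

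$$T(x)-\tilde T(x)=\int(x-2u)\,q(u)\,q(x-u)\,du=0,$$

because the integrand changes sign under $u\mapsto x-u$. The two laws of $(Y,X)$ thus coincide. Integrating (6) shows that the APEs differ by $\varepsilon\int(g_B-\tilde g_B)=\varepsilon\int q=\varepsilon$.

(ii) Let $V$ be uniform on $[0,1]$, and let $Z$ be the sum of $k$ further independent copies of $V$. Then $\ell/R=1/(k+1)$ and $E[V\mid X]=X/(k+1)$. In Lemma A.3, the choice $g_A(v)=-(k+1)vf_V(v)$, $g_B=f_V$ therefore gives $T=0$. So does the choice $g_A=g_B=0$. The APEs are $\varepsilon$ and $0$. ∎

### A.4. Proof of Proposition 2.4

Here $L\ge R-\ell>\ell$. Apply Lemma A.2(ii), with $d=\ell$, to the law of $\tilde V$. It shows that $M_Z$ has infinitely many zeros at which $M_{\tilde V}\ne0$. At such a zero $M_X=0$, and hence $M_{\tilde Z}=0$. Choose one, say $s$, large enough that Assumption 2.2 gives $M_{\tilde Z}'(s)\neq0$. Then

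$$M_X'(s)=M'_{\tilde Z}(s)M_{\tilde V}(s)\ne0 .$$

Since $E[B\mid V]=\beta$,

$$N(s)=M_Z(s)E[Ae^{sV}]+\beta M_X'(s)=\beta M_X'(s).$$

In the same way $N(s)=\tilde\beta M_X'(s)$, so $\beta=\tilde\beta$.

For $\ell=R/2$, let $U_1,U_2$ be independent and uniform on $[0,1]$, with $X=U_1+U_2$ and $Y=U_2$. Both $(A,B,Z,V)=(U_2,0,U_1,U_2)$ and $(A,B,Z,V)=(-U_1,1,U_2,U_1)$ generate these data, and both satisfy Assumption 2.2 by Lemma A.1. ∎

### A.5. Proof of Theorem 3.1

*Sampling error.* Let $(e_k)$ be an orthonormal basis of $\mathcal H$. The sums $\sum_ke_k(x)^2$ and $\sum_ke_k'(x)^2$ are the squared norms of the functionals $w\mapsto w(x)$ and $w\mapsto w'(x)$. They are finite and do not depend on $x$. Since $X$ is bounded, $\|h_i\|$ and the Hilbert–Schmidt norm of $K_i$ are at most a constant times $1+|Y_i|$. Computing variances gives

$$\|\hat K-K\|+\|\hat h-h\|=O_P(n^{-1/2}). \tag{7}$$

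*The correction term.* With the variables of Section A.1, define $\xi_0\in\mathcal G$ by

$$\langle\xi_0,g\rangle=E[Dg_1(S)+B_1g_2(S)-g_3(S)].$$

This functional is bounded because the $H^1$ norm dominates a multiple of the supremum norm. Identity (4) says that $\langle\xi_0,Kw\rangle=E[Yw(X)]$ for all $w\in\mathcal H$, that is, $K^*\xi_0=h$. Comparing the criterion at $\hat\xi$ and at $\xi_0$, and using (7),

$$\|\hat K^*\hat\xi-\hat h\|^2+n^{-1}\|\hat\xi\|^2=O_P(n^{-1}).$$

A second use of (7) yields

$$\|\hat\xi\|=O_P(1),\qquad\|K^*\hat\xi-h\|=O_P(n^{-1/2}). \tag{8}$$

*The instrument.* Let $w_0$ be the solution of $Kw=\iota$ with the smallest norm. Comparing the criterion at $\hat w$ and at $w_0$,

$$\|\hat K\hat w-\iota\|^2+n^{-1/2}\|\hat w\|^2\le O_P(n^{-1})+n^{-1/2}\|w_0\|^2 .$$

Hence $\|\hat w\|^2\le\|w_0\|^2+o_P(1)$ and $\|K(\hat w-w_0)\|=o_P(1)$. As $w_0$ is orthogonal to the null space of $K$, it lies in the closure of the range of $K^*$. Approximating it by elements of that range gives $\langle\hat w-w_0,w_0\rangle=o_P(1)$. Consequently,

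$$\|\hat w-w_0\|^2=\|\hat w\|^2-\|w_0\|^2-2\langle\hat w-w_0,w_0\rangle\le o_P(1). \tag{9}$$

*Bias.* From now on, expectations are conditional on the first $n$ observations. The $\psi_i$ are then i.i.d., with mean $\mu_n$ and variance $\sigma_n^2$. Proposition 2.1 gives $\beta=\langle h,w_0\rangle$, and $\iota=Kw_0$. By (8) and (9),

$$\mu_n-\beta=\langle h-K^*\hat\xi,\ \hat w-w_0\rangle=o_P(n^{-1/2}).$$

*Variance.* We can write $\psi_i$ as $Y_i\bar w(X_i)$ plus a function of $X_i$, where

$$\bar w(x)=\hat w(x)-\langle\hat\xi_3,\ \hat w(x+\cdot)-\hat w(x)\rangle .$$

Let $r$ be the second component of $K\hat w$. It converges in probability to the constant $1$ in $H^1$. Therefore

$$E[X\bar w(X)]=r(0)-\langle\hat\xi_3,\ r-r(0)\rangle=1+o_P(1).$$

By Assumption 3.1(i) and the Cauchy–Schwarz inequality,

$$\sigma_n^2\ge\underline\sigma^2E[\bar w(X)^2]\ge\underline\sigma^2\{1+o_P(1)\}/E[X^2].$$

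Also, $|\psi_i|\le C_n(1+|Y_i|)$, where $C_n=O_P(1)$ depends only on the first subsample. The conditional fourth moment of $\psi_i$ is thus $O_P(1)$. Applied conditionally, the Berry–Esseen inequality gives $\sqrt n(\hat\beta-\mu_n)/\sigma_n\to_d\mathcal N(0,1)$, and Chebyshev's inequality gives $\hat\sigma^2-\sigma_n^2=o_P(1)$. The theorem follows. ∎

### A.6. Additional Lemmas

In the first two proofs we translate $Z$ so that $z_0=0$, which does not affect the statements. We write $\Gamma(s)=e^{L|\operatorname{Re}s|/2}$.

**Lemma A.1.** *Suppose $Z$ is supported in a compact interval, on which its density $f$ is absolutely continuous and has positive values at both endpoints. Then Assumption 2.2 holds with $m=1$.*

*Proof.* For integrable $g$ on $[-L/2,L/2]$, we have $\int g(z)e^{sz}dz=o(\Gamma(s))$ as $|s|\to\infty$. This follows by integration by parts when $g$ is $C^1$, and by approximation in $L^1$ otherwise. Let $f_\pm=f(\pm L/2)$. Integrating by parts and applying this fact to $f'$ and $(zf)'$,

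$$sM(s)=f_+e^{sL/2}-f_-e^{-sL/2}+o(\Gamma(s)),$$

$$\tfrac2L\,sM'(s)=f_+e^{sL/2}+f_-e^{-sL/2}+o(\Gamma(s)).$$

Add the two equations when $\operatorname{Re}s\ge0$, and subtract them otherwise. ∎

**Lemma A.2.** *Let Assumption 2.2 hold and $0<d<L$.*

*(i) There is a real, infinitely differentiable, compactly supported $w$ such that $E[w(Z+t)]=0$ and $E[Zw(Z+t)]=1$ for all $|t|\le d/2$.*

*(ii) A finite signed measure on $[-d/2,d/2]$ whose transform vanishes at all but finitely many zeros of $M_Z$ is zero.*

*Proof.* We expand exponentials in a Lagrange series over the zeros of $M$. Note that $|M^{(j)}|\le(L/2)^j\Gamma$ and $M(0)=1$. By Jensen's formula, $M$ has $O(r)$ zeros in $|s|\le r$.

*Step 1: circles on which $M$ is not small.* Suppose that $|s|=r$ is large and $|M(s)|<(c/4)r^{-2m-2}\Gamma(s)$. Assumption 2.2 gives $|M'(s)|\ge(c/2)r^{-m}\Gamma(s)$. On the circle $|u-s|=r^{-m-2}$, Taylor's formula then yields

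$$|M(u)-M'(s)(u-s)|\le\big\{\tfrac c4r^{-2m-2}+O(r^{-2m-4})\big\}\Gamma(s)<|M'(s)(u-s)|.$$

By Rouché's theorem, $M$ has a zero within distance $r^{-2}$ of $s$.

For every large integer $j$, the bound on the number of zeros lets us choose $r_j\in[j,j+1]$ that differs from the modulus of every zero by more than $j^{-2}$. Hence

$$|M(s)|\ge(c/4)\,r_j^{-2m-2}\,\Gamma(s)\qquad\text{on }|s|=r_j. \tag{10}$$

*Step 2: the series.* Fix $r_0\ge1$ beyond which Assumption 2.2 applies, and let $s_1,s_2,\dots$ be the zeros of $M$ with modulus above $r_0$. They are simple, $|M'(s_k)|\ge c|s_k|^{-m}\Gamma(s_k)$, and $\sum_k|s_k|^{-2}<\infty$.

Let $P$ be the polynomial with $P(0)=1$ whose zeros are the remaining zeros of $M$, with their multiplicities. Put $\eta=(L-d)/4$, and let $\chi$ be $P$ times the transform of a smooth probability density supported in $[-\eta,\eta]$. Then $\chi(0)=1$. Integration by parts gives, for every $J$,

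$$|\chi(s)|\le C_J(1+|s|)^{-J}e^{\eta|\operatorname{Re}s|}. \tag{11}$$

Let $|t|\le d/2$ and let $u$ be near $0$. Since $\eta+d/2<L/2$, (10) and (11) show that the integral of $\chi(s)e^{st}/\{(s-u)M(s)\}$ over $|s|=r_j$ tends to zero. The residue theorem gives

$$\frac{\chi(u)}{M(u)}\,e^{ut}=\sum_k\frac{\chi(s_k)}{(u-s_k)M'(s_k)}\,e^{s_kt}. \tag{12}$$

By (11), the series converges absolutely and uniformly in $t$.

*Step 3: conclusion.* For (ii), take $r_0$ so large that the transform vanishes at every $s_k$, and integrate (12) against the measure. The transform then vanishes for all $u$ near $0$, so the measure is zero.

For (i), define

$$w(x)=-\operatorname{Re}\sum_k\frac{\chi(s_k)}{s_kM'(s_k)^2}\,e^{s_kx},\qquad|x|<L-\eta .$$

By (11), each derivative of the $k$th term is $O(|s_k|^{-2})$ uniformly on this interval, so $w$ is smooth there. For $|t|\le d/2$ we have $|Z+t|\le L-2\eta$. Taking expectations term by term, $E[w(Z+t)]=0$ because $M(s_k)=0$. Since $E[Ze^{s_kZ}]=M'(s_k)$, equation (12) at $u=0$ gives $E[Zw(Z+t)]=1$. Finally, multiply $w$ by a smooth cutoff that equals one on $|x|\le L-2\eta$ and has compact support in $|x|<L-\eta$. ∎

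**Lemma A.3.** *Let $f_Z,f_V$ be bounded, compactly supported densities, and let $|g_A|+|g_B|\le Cf_V$ for some constant $C$. Put*

$$T(x)=(f_Z*g_A)(x)+x\,(f_Z*g_B)(x).$$

*For every sufficiently small $\varepsilon>0$, there is a structure in which $Z$ and $V$ have these densities, $Z$ is independent of $(A,B,V)$, $|A|,|B|\le1$, and $\beta=\varepsilon\int g_B$. Its law of $(Y,X)$ is determined by $\varepsilon$, $f_Z*f_V$ and $T$.*

*Proof.* Let $\nu$ be the uniform density on $[-1,1]^2$. Fix, once and for all, a smooth probability density $\kappa$ with support inside this square. Give $(A,B,V)$ the density

$$\nu(a,b)f_V(v)-\varepsilon\{\partial_a\kappa(a,b)\,g_A(v)+\partial_b\kappa(a,b)\,g_B(v)\}.$$

It is nonnegative for small $\varepsilon$ and has $V$-marginal $f_V$. Integration by parts gives $E[B]=\varepsilon\int g_B$. Draw $Z$ independently.

Let $\kappa_x(y)=\int\kappa(y-bx,b)\,db$, and define $\nu_x$ in the same way. Then

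$$\int(\partial_a\kappa)(y-bx,b)\,db=\kappa_x'(y),\qquad\int(\partial_b\kappa)(y-bx,b)\,db=x\,\kappa_x'(y).$$

The second identity holds because the total derivative of $\kappa(y-bx,b)$ in $b$ integrates to zero. The density of $(Y,X)$ at $(y,x)$ is therefore

$$\nu_x(y)\,(f_Z*f_V)(x)-\varepsilon\,\kappa_x'(y)\,T(x).\qquad∎$$
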